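# On the complexity of integer max-linear programs with periodic restrictions on the variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer max-linear programs describe processors whose starting times are discrete and have to be synchronised. If the processors run on different clocks, each starting time is confined to a periodic set of its own.

For every finite set of rational clock frequencies and every input length $L$, we give an explicit number $\Phi$ which governs the complexity of these programs. Programs with rational data can be solved in time polynomial in $\Phi$. Conversely, with the same clocks one can encode the satisfiability of any Boolean circuit with at most $\frac1{15}\log_2(\Phi/L^4)$ inputs. Under a non-uniform form of the Exponential Time Hypothesis, this determines exactly which classes of clocks admit a polynomial algorithm. For example, a bounded number of periods dividing one another can be handled in polynomial time, whereas feasibility is NP-complete when each variable must be a multiple of one of two given numbers.

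## 1. Introduction

We study two-sided max-linear systems and max-linear programs in which each variable must lie in its own periodic set of integers. We ask for which periods these problems can be solved efficiently.

Write $\varepsilon=-\infty$, $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. For a matrix $A$ and a vector $x$, put $(A\otimes x)_i=\max_j(a_{ij}+x_j)$; see [3]. The *integer max-linear program* (IMLP) is

$$f^T\otimes x\to\min\text{ or }\max,\qquad A\otimes x\oplus c=B\otimes x\oplus d,\qquad x\in\mathbb Z^n. \tag{1.1}$$

Throughout, $f$ is rational, the entries of $A,B,c,d$ are rational or $\varepsilon$, and numbers are encoded in binary. Inequalities may be used as constraints, because $u\le v$ is the equation $u\oplus v=v$.

The IMLP was introduced by Butkovič and MacCaig [4]. They gave general algorithms whose running time grows with the magnitude of the entries. They also gave a polynomial algorithm for a generic case, which was made strongly polynomial in [5]. Two-sided systems are equivalent to mean payoff games [1], and these can now be solved in strongly polynomial time by a method of OpenAI; see Comin [6]. Rounding the coefficients, as in Section 3.1, transfers polynomial solvability to (1.1). So discrete time is no longer an obstacle if all variables share one clock. Our subject is the case of several clocks.

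Let $\Omega$ be a finite set of rational numbers in $(0,1)$, called *frequencies*. An *$\Omega$-calendar* is either $\mathbb Z$ or a set

$$D(\alpha,\beta,\gamma)=\{x\in\mathbb Z:\operatorname{fr}(\alpha x+\beta)<\gamma\},$$

where $\alpha\in\Omega$, $\beta,\gamma\in\mathbb Q$, $0<\gamma\le1$, and $\operatorname{fr}$ is the fractional part. The frequency $1/P$ corresponds to the *period* $P$. For an integer $P\ge 2$ we have $D(1/P,0,1/P)=P\mathbb Z$.

We write IMLP$(\Omega)$ for (1.1) with the additional conditions $x_j\in D_j$, where $D_1,\dots,D_n$ are $\Omega$-calendars. We write TSS$(\Omega)$ for the corresponding feasibility problem. The set $\Omega$ is part of the input.

The closest earlier work on several periods concerns constraints with two variables each. For these, feasibility is NP-complete when the number of periods is unrestricted [11], and it can be decided in pseudopolynomial time [8]; see also [2]. Difference constraints can be solved in polynomial time if the periods divide one another [14], and mixed-integer difference constraints are treated in [16]. These algorithms do not apply to two-sided systems, where a maximum occurs on the larger side of an inequality. As we shall see, the boundary of tractability is also different.

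The answer is expressed by one quantity. Let $1=s_0<s_1<\dots<s_R$ consist of $1$ and the denominators of the continued fraction convergents of all members of $\Omega$. We call these numbers the *scales*, and we put $s_{R+1}=\infty$. Let $t_r(\alpha)$ be the largest convergent denominator of $\alpha$ not exceeding $s_r$. Define

$$T_r=\operatorname{lcm}\{t_r(\alpha):\alpha\in\Omega\},\qquad 
\Phi_L(\Omega)=\prod_{r=0}^{R}\frac{\min(s_{r+1},\,L\,T_r)}{s_r}. \tag{1.2}$$

For integer periods $P_1<\dots<P_k$ we simply have $s_r=P_r$ and $T_r=\operatorname{lcm}(P_1,\dots,P_r)$.

In Section 3 we show that an instance of IMLP$(\Omega)$ of length $L$ can be solved in time $\Phi_L(\Omega)^{O(1)}$. This can be polynomial even when the periods are exponentially large. The algorithm uses the recent polynomial algorithm for max-norm contractions as a subroutine.

In Section 4 we prove a converse for every $\Omega$. Satisfiability of circuits with at most $\frac1{15}\log_2(\Phi_L(\Omega)/L^4)$ inputs reduces to TSS$(\Omega)$, in time polynomial in $L$ and the size of the circuit. The main step is to show that a max-linear system, although its constraints are monotone, can read all the digits of the offset between two clocks.

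In Section 5 we combine these results. Assuming a non-uniform form of the Exponential Time Hypothesis, a class of frequency sets admits a polynomial algorithm if and only if $\Phi_L$ is polynomially bounded on it. Without any hypothesis, we obtain NP-completeness for two periods, and also for periods which are powers of two. The latter contrasts with the result of [14] for difference constraints. Our upper and lower bounds agree only up to a constant factor in the exponent, and we do not try to optimise this factor.

The model arises from the multiprocessor interactive system of [3,4]. There $x_j$ is the time at which processor $j$ is started, and the equations say that certain pairs of products are finished together. A processor which can be started only during one shift in each cycle of length $P$ has a calendar of frequency $1/P$. So does a processor which starts at the first integer time at or after a tick of a clock of rational period $P>1$. Several shifts per cycle need no new notation, since $x=y\oplus z$ with $y\in D$ and $z\in D'$ expresses $x\in D\cup D'$ for nonempty calendars $D,D'$.

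## 2. Preliminaries

Products and powers are conventional unless $\otimes$ is written. Inequalities, minima, maxima and roundings of vectors are taken componentwise. A scalar added to a vector is added to every component. Logarithms have base 2, and the least common multiple of the empty set is 1.

Let $\|\Omega\|$ be the length of the encoding of $\Omega$, padded so that $\|\Omega\|\ge16$. We always take $L\ge\|\Omega\|$. Note that $s_r$ divides $T_r$, that $T_R\le 2^{\|\Omega\|}$, and that every $\Omega$-calendar has period $T_R$. It follows directly from (1.2) that

$$L\le\Phi_L\le LT_R,\qquad \Phi_{L^a}\le(\Phi_L)^a\quad(a\ge1). \tag{2.1}$$

Let $\alpha=[0;a_1,\dots,a_m]$, with $a_m\ge2$, have convergents $p_i/q_i$ for $0\le i\le m$. Put $\delta_i=q_i\alpha-p_i$. We use the following standard facts [10]. Consecutive vectors $(q_i,p_i)$ form a basis of $\mathbb Z^2$. The nonzero $\delta_i$ alternate in sign, and $\delta_m=0$. Whenever the indices are defined,

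$$q_{i+1}=a_{i+1}q_i+q_{i-1},\qquad |\delta_{i-1}|=a_{i+1}|\delta_i|+|\delta_{i+1}|,\qquad |\delta_i|\le 1/q_{i+1}.$$

If $i$ is the largest index with $q_i=t_r(\alpha)$, then either $i=m$ or $q_{i+1}\ge s_{r+1}$.

**Lemma 2.1.** *Let $D$ be an $\Omega$-calendar, and let $\ell\le u$ be integers with $u-\ell\le s_{r+1}$. In polynomial time, the integers in $(\ell,u]$ can be divided into at most three intervals, on each of which $D$ agrees with a set of period $T_r$.*

**Proof.** Let $D=D(\alpha,\beta,\gamma)$ and $t=q_i=t_r(\alpha)$, with $i$ as large as possible. The indicator function of $D$ is $\lfloor\alpha x+\beta\rfloor-\lfloor\alpha x+\beta-\gamma\rfloor$. This equals

$$\left\lfloor\frac{p_ix+\lfloor\delta_ix+t\beta\rfloor}{t}\right\rfloor-\left\lfloor\frac{p_ix+\lfloor\delta_ix+t(\beta-\gamma)\rfloor}{t}\right\rfloor .$$

On the integers of $(\ell,u]$, the quantity $\delta_ix$ varies by less than 1. Hence each inner floor changes at most once. Where both are constant, the expression has period $t$, and $t$ divides $T_r$. $\square$

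For a convergent denominator $t=q_i\ge2$ of $\alpha$, define the calendar

$$K(\alpha,t)=D(\alpha,0,|\delta_{i-1}|).$$

Note that $K(1/P,P)=P\mathbb Z$. A *gap* of a set of integers is the interval between two consecutive elements. The next lemma is a form of the three gap theorem [15].

**Lemma 2.2.** *The gaps of $K(\alpha,t)$ have lengths between $t$ and $2t$. Call a gap long if its length exceeds $t$. If $i=m$, there are no long gaps. Otherwise the left ends of two long gaps differ by at least $q_{i+1}$.*

**Proof.** An integer $x$ belongs to $K(\alpha,t)$ if and only if $0\le\alpha x-y<|\delta_{i-1}|$ for some integer $y$. Write $(x,y)=a(q_i,p_i)+b(q_{i-1},p_{i-1})$, so that $\alpha x-y=a\delta_i+b\delta_{i-1}$.

For each $a$, exactly one $b=b(a)$ satisfies the condition. Put $\rho=|\delta_i/\delta_{i-1}|\le1$. Then $b(a)=\lfloor\rho a\rfloor$ if $\delta_{i-1}<0$, and $b(a)=\lceil\rho a\rceil$ otherwise. The elements of $K(\alpha,t)$ are therefore $x(a)=aq_i+b(a)q_{i-1}$. The gaps have lengths $q_i$ and $q_i+q_{i-1}$, and the second length does not occur if $\rho=0$.

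Suppose that long gaps begin at $x(a)$ and $x(a')$, where $a<a'$. Then $b(a'+1)-b(a)\ge2$, so $\rho(a'+1-a)>1$. Since $\rho\le1/a_{i+1}$, we get $a'-a\ge a_{i+1}$. Hence $x(a')-x(a)\ge a_{i+1}q_i+q_{i-1}=q_{i+1}$. $\square$

We need one recent result. It rests on OpenAI's recursive price search, and its form for general contractions is due to Fearnley. We take it from the account in [6, Sections 1, 3.4 and 4].

**Theorem 2.3** (OpenAI, Fearnley; see [6])**.** *Let $\kappa$ be a positive integer, and let $\delta,\eta\in(0,1)$ be rational. Let $\psi:[0,\kappa]^\nu\to[0,\kappa]^\nu$ satisfy*
$$\|\psi(y)-\psi(y')\|_\infty\le(1-\delta)\|y-y'\|_\infty .$$
*Suppose that an oracle returns the signs of the components of $\psi(y)-y$ at rational points $y$. Then a point within max-norm distance $\eta$ of the fixed point of $\psi$ can be found deterministically. The numbers of oracle calls and of other bit operations are polynomial in $\nu$ and the encoding lengths of $\kappa,\delta,\eta$.*

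## 3. An algorithm for arbitrary frequencies

### 3.1. Reduction to boxes

Treat $c$ and $d$ as the columns of an additional variable $x_0=0$ with calendar $D_0=\mathbb Z$, and put $N=\{0,\dots,n\}$. For integer $x$, the $i$th equation is equivalent to the inequalities

$$x_j\le\max_{t\in N}\big(\lfloor b_{it}-a_{ij}\rfloor+x_t\big)\qquad(j\in N,\ a_{ij}\ne\varepsilon), \tag{3.1}$$

together with those obtained by interchanging $A$ and $B$. Here $\lfloor\varepsilon\rfloor=\varepsilon$. Let $C\ge0$ be the largest absolute value of a finite coefficient in these inequalities. Put $\Lambda=n(C+T_R)$ and $F=\max_j|f_j|$.

**Lemma 3.1.** *If IMLP$(\Omega)$ is feasible, then it has a feasible solution with all $|x_j|\le\Lambda$. If some feasible solution has value greater than $\Lambda+F$, then the objective is unbounded above. If one has value less than $-\Lambda-F$, then the objective is unbounded below.*

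**Proof.** Sort the components of a feasible $x$, including $x_0$. Suppose that two consecutive values differ by more than $C+T_R$. Move all components on the side of this jump not containing $x_0$ by $T_R$, in either direction. Membership of the calendars is preserved. So is the truth value of every inequality $x_j\le g+x_t$ with $|g|\le C$. Hence the new vector is feasible.

Shrinking all such jumps proves the first claim. A value above $\Lambda+F$ forces such a jump above $x_0$. A value below $-\Lambda-F$ forces a jump separating $x_0$ from all other components, which lie below it. In both cases the jump can be widened indefinitely. $\square$

From now on $x_0$ is treated like any other variable. We say that $j\in N$ is *satisfied at* $x\in\mathbb Z^N$ if $x_j\in D_j$ and all the above inequalities with left side $x_j$ hold. Clearly:

> (M) If $j$ is satisfied at $x$, and $y\ge x$ with $y_j=x_j$, then $j$ is satisfied at $y$.

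Let $\ell\le u$ be integer vectors. The *width* of the box $[\ell,u]$ is $\max_j(u_j-\ell_j)$. An integer point $x$ of the box is *admissible* if every $j$ with $x_j>\ell_j$ is satisfied at $x$.

The point $\ell$ is admissible, and by (M) the maximum of two admissible points is admissible. So there is a greatest admissible point, which we denote by $G(\ell,u)$. It depends on $D_j$ only through $D_j\cap(\ell_j,u_j]$.

**Lemma 3.2.**

(a) *$G(\ell,u)$ is nondecreasing in $\ell$ and in $u$.*

(b) *There is an integer point of $[\ell+1,u]$ at which all indices are satisfied if and only if $G(\ell,u)\ge\ell+1$. In that case $G(\ell,u)$ is such a point.*

**Proof.** Let $\ell\le\ell'$ and $u\le u'$. If $x$ is admissible for $[\ell,u]$, then $x\oplus\ell'$ is admissible for $[\ell',u']$ by (M). This proves (a). Part (b) follows from the definitions. $\square$

By Lemmas 3.1 and 3.2, TSS$(\Omega)$ is solved by computing $G(\ell,u)$ for

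$$\ell_0=-1,\quad u_0=0,\qquad \ell_j=-\Lambda-1,\quad u_j=\Lambda\quad(j\ge1). \tag{3.2}$$

### 3.2. Two ways of reducing the width

The first reduction always applies. It is a block version of the descent used in the Alternating Method [3,4] and in [8].

**Lemma 3.3.** *Suppose that each side $[\ell_j,u_j]$ is cut at integer points into $m_j$ segments. Then $G(\ell,u)$ can be found by at most $1+\sum_jm_j$ evaluations of $G$ on boxes whose $j$th side is one of these segments or the point $\ell_j$.*

**Proof.** We count the ends of each side as cut points. We maintain a vector $v\ge G(\ell,u)$ of cut points, starting from $v=u$. Let $v_j^-$ be the cut point preceding $v_j$, or $\ell_j$ if $v_j=\ell_j$. Compute $x=G(v^-,v)$. By Lemma 3.2(a),
$$x\ge G(\ell,v)=G(\ell,u).$$

If $x_j=v_j^-<v_j$ for some $j$, replace $v_j$ by $v_j^-$ and repeat. Otherwise each $j$ is satisfied at $x$ or has $x_j=\ell_j$. Then $x$ is admissible for $[\ell,u]$, and so $x=G(\ell,u)$. $\square$

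The second reduction requires periodicity, but its cost depends only on the logarithm of the width.

**Proposition 3.4.** *Suppose that each $D_j$ agrees on $(\ell_j,u_j]$ with a set of period $T$. Then $G(\ell,u)$ can be computed in time polynomial in $n$ and the encoding lengths of $\ell,u,T$, given an oracle for $G$ on subboxes of width at most $T$.*

**Proof.** Replacing the $D_j$ by the periodic sets does not change $G$ on any subbox. We may therefore assume that
$$G(\ell'+T,u'+T)=G(\ell',u')+T$$
for all boxes. We may also assume that $\ell\neq u$. For $z\in\mathbb Z^N$ define

$$b(z)=\max\big(\ell,\min(u,\ell+Tz)\big),\qquad g(z)=G\big(b(z-1),b(z)\big),\qquad H(z)=\left\lceil\frac{g(z)-\ell}{T}\right\rceil .$$

One oracle call evaluates $H$. Since $b(z+1)\le b(z)+T$, Lemma 3.2(a) shows that $H$ is nondecreasing and that

$$H(z+1)\le H(z)+1. \tag{3.3}$$

Also $0\le H(z)\le\kappa$, where $\kappa=\max_j\lceil(u_j-\ell_j)/T\rceil$, and $H(z)\le z$ for $z\ge0$.

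Let $x^*=G(\ell,u)$ and $z^*=\lceil(x^*-\ell)/T\rceil$. We claim that $z^*$ is the greatest fixed point of $H$ and that $g(z^*)=x^*$.

Let $H(z)=z$. If $g_j(z)>\ell_j$, then $z_j\ge1$ and
$$g_j(z)>\ell_j+T(z_j-1)\ge b_j(z-1).$$
So $j$ is satisfied at $g(z)$. Thus $g(z)$ is admissible for $[\ell,u]$, which gives $g(z)\le x^*$ and $z\le z^*$.

On the other hand, $x^*\le b(z^*)\le u$, so $g(z^*)\ge G(\ell,b(z^*))=x^*$. Hence $H(z^*)\ge z^*$. Therefore $z^*$ is a fixed point, and the claim follows.

To find $z^*$, we interpolate $H$ in the manner of the Lovász extension [12]:

$$\widetilde H(y)=\int_0^1H(\lfloor y+\theta\rfloor)\,d\theta\qquad(y\in\mathbb R^N).$$

This map is nondecreasing and agrees with $H$ at integer points. It can be evaluated exactly with $n+2$ oracle calls. For $\tau\ge0$, (3.3) gives

$$\widetilde H(y+\tau)-\widetilde H(y)=\int_0^\tau\big(H(\lfloor y+\theta\rfloor+1)-H(\lfloor y+\theta\rfloor)\big)\,d\theta\le\tau .$$

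Taking $\tau=\|y-y'\|_\infty$ and using $y'\le y+\tau$, we see as in [7] that $\widetilde H$ is nonexpansive in the max-norm.

Put $\delta=1/(8(n+1)\kappa)$ and $\psi(y)=(1-\delta)\widetilde H(y)+\delta\kappa$. Then $\psi$ is a nondecreasing contraction of $[0,\kappa]^N$. Let $y^*$ be its fixed point. Since $\psi(z^*)\ge z^*$, iterating $\psi$ from $z^*$ shows that $y^*\ge z^*$. Moreover,

$$\int_0^1\big(\lfloor y^*+\theta\rfloor-H(\lfloor y^*+\theta\rfloor)\big)\,d\theta=y^*-\widetilde H(y^*)\le\delta\kappa .$$

The integrand is a nonnegative integer vector. So it vanishes outside a set of $\theta$ of measure at most $(n+1)\delta\kappa=1/8$. In particular, $\lfloor y^*+\theta\rfloor$ is a fixed point of $H$ for some $\theta>3/4$. This fixed point is at most $z^*$, so
$$z^*\le y^*\le z^*+1/4 .$$

Apply Theorem 2.3 with $\eta=1/8$ and round the output to the nearest integer vector. This gives $z^*$, and one more call gives $x^*=g(z^*)$. $\square$

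### 3.3. The algorithm

Let $r_1<\dots<r_J=R$ be the indices $r$ with $s_{r+1}>LT_r$. Put $r_0=-1$ and $W_i=s_{r_i+1}$. Thus $W_0=1$, $W_J=\infty$, and $T_{r_i}\ge s_{r_i}\ge W_{i-1}$ for $i\ge1$.

**Algorithm:** BOX$(i)$

*Input:* A box $[\ell,u]$ of width at most $W_i$.

*Output:* $G(\ell,u)$.

1. If $i=0$, set $x:=u$. While some $j$ with $x_j>\ell_j$ is not satisfied at $x$, set $x_j:=\ell_j$. Then return $x$ and STOP.
2. Cut each side into at most three segments by Lemma 2.1 with $r=r_i$. Compute $G(\ell,u)$ by Lemma 3.3.
3. Perform each evaluation requested in step 2 by Proposition 3.4 with $T=T_{r_i}$.
4. Perform each evaluation requested in step 3 by Lemma 3.3. For this, cut each side into at most $\lceil T_{r_i}/W_{i-1}\rceil$ segments of length at most $W_{i-1}$, and call BOX$(i-1)$ on the boxes requested.

**Theorem 3.5.** *An instance of IMLP$(\Omega)$ with rational data and length $L$ can be solved deterministically in $\Phi_L(\Omega)^{O(1)}$ bit operations, with an absolute constant in the exponent. The output is an optimal solution, or the statement that the instance is infeasible or unbounded.*

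**Proof.** Step 1 deals with a box of width at most 1. By (M) it preserves $x\ge G(\ell,u)$, and it ends at an admissible point. The correctness of BOX$(i)$ now follows by induction from Lemmas 2.1 and 3.3 and Proposition 3.4.

Apply BOX$(J)$ to the box (3.2). Every box which occurs is a subbox of it, so all numbers have $L^{O(1)}$ bits. There is therefore an absolute constant $a\ge1$ with the following two properties. BOX$(0)$ takes time at most $L^a$. For $i\ge1$, BOX$(i)$ performs at most $L^aT_{r_i}/W_{i-1}$ steps, each of which is a bit operation or a call to BOX$(i-1)$.

The factors of (1.2) with $r_{i-1}<r\le r_i$ telescope, and their product is $LT_{r_i}/W_{i-1}$. Hence the total time is at most

$$L^a\prod_{i=1}^J\frac{L^aT_{r_i}}{W_{i-1}}\le L^a(\Phi_L)^a\le(\Phi_L)^{2a}.$$

This solves TSS$(\Omega)$.

The conditions $f^T\otimes x\le\theta$ and $f^T\otimes x\ge\theta$ are max-linear constraints. By Lemma 3.1, one further feasibility test detects unboundedness, and a finite optimum lies in $[-\Lambda-F,\Lambda+F]$. All objective values are multiples of $1/\Delta$, where $\Delta$ is the least common denominator of the $f_j$. Bisection therefore finds an optimal solution using $L^{O(1)}$ feasibility tests, each of length $L^{O(1)}$. The bound follows from (2.1). $\square$

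**Remark 1.** The theorem also covers programs in which some variables are real and the others are multiples of given rational periods. Scale so that all data and periods are integers. Rounding every component down, or every component up, then preserves feasibility. So the real variables may be taken to be integers, for both minimisation and maximisation.

## 4. A lower bound for arbitrary frequencies

### 4.1. Expressions and readers

For a nonempty calendar $D$, let $\lfloor v\rfloor_D$ be the greatest element of $D$ not exceeding $v$.

An *expression* $\Pi$ is a sequence of assignments starting from $v_0=x$. Each later $v_i$ is one of

$$\min(v_a,v_b),\qquad \max(v_a,v_b),\qquad v_a+g,\qquad \lfloor v_a\rfloor_D,$$

where $a,b<i$, $g$ is an integer, and $D=K(\alpha,t)$ for some $\alpha\in\Omega$. Intermediate values may be used repeatedly. The last value is denoted by $\Pi(x)$.

We say that $\Pi$ *accepts* $x\in\mathbb Z$ if $\Pi(x)\ge x$. The minimum of two expressions accepts $x$ if and only if both do. Their maximum accepts $x$ if and only if at least one does.

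**Lemma 4.1.** *From an expression $\Pi$ one can construct in polynomial time an instance of TSS$(\Omega)$ which is feasible if and only if $\Pi$ accepts some integer.*

**Proof.** Take integer variables $v_i$. Replace the four kinds of assignment, respectively, by the following constraints:

- $v_i\le v_a$ and $v_i\le v_b$;
- $v_i\le v_a\oplus v_b$;
- $v_i\le g\otimes v_a$;
- $v_i\le v_a$ and $v_i\in D$.

Require also that $v_0$ is at most the last variable. The values computed from an accepted $x$ form a solution. Conversely, all four operations are nondecreasing. So in any solution each variable is at most the value computed from $x=v_0$, and hence $v_0$ is accepted. $\square$

A *reader with $b$ bits and type $(W,w)$* is a family of expressions $\Pi_i^0,\Pi_i^1$ $(1\le i\le b)$ with the following properties.

(i) No integer is accepted by both $\Pi_i^0$ and $\Pi_i^1$.

(ii) For every $\sigma\in\{0,1\}^b$, any $W$ consecutive integers include $w\ge1$ consecutive integers accepted by all of $\Pi_1^{\sigma_1},\dots,\Pi_b^{\sigma_b}$.

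If $w\ge W'$, then readers of types $(W,w)$ and $(W',w')$ together form a reader of type $(W,w')$. Their numbers of bits add. We construct readers of two kinds. The first reads the approximate position of $x$ between two ticks of one clock.

**Proposition 4.2.** *Let $s$ be a scale, and let $b\ge1$ satisfy $2^b\le\min(s,L)$. A reader with $b$ bits and type $(3s,\lfloor s/2^b\rfloor)$ can be constructed in time $L^{O(1)}$.*

**Proof.** Choose $\alpha\in\Omega$ with convergent denominator $s$. Put $K=K(\alpha,s)$ and $w=\lfloor s/2^b\rfloor$. For $0\le e<2^b$, the expression
$$\lfloor x-ew\rfloor_K+ew+w-1$$
accepts exactly the integers of $K+[ew,ew+w-1]$. These sets are disjoint, since the gaps of $K$ have length at least $s$.

Let $\Pi_i^\sigma$ be the maximum of these expressions over all $e$ whose $i$th binary digit is $\sigma$. Then (i) holds. Among any $3s$ consecutive integers, one of the first $2s$ lies in $K$, and this gives (ii). $\square$

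### 4.2. Reading the offset between two clocks

The reader above has size exponential in $b$. With two clocks we can do much better. Rounding to a calendar turns a deficit of 1 below a tick into a deficit of a whole gap. Two ticks therefore let us amplify comparisons in both directions, and so carry out a binary search.

**Lemma 4.3.** *Let $K=K(\alpha,s)$ and $K'=K(\alpha',t)$, where $s\ge t\ge2$. For $x\in\mathbb Z$ put*

$$z=\lfloor x\rfloor_K,\qquad y=\lfloor z\rfloor_{K'},\qquad \varphi=z-y.$$

*Call $x$ regular if $x-z<s$ and $\varphi<t$. In time $\|\Omega\|^{O(1)}$ one can construct an expression which accepts exactly the regular integers, together with positive integers $w_1,\dots,w_m$ and expressions $E_i^0,E_i^1$ $(1\le i\le m)$, with the following property. For regular $x$, exactly one of $E_i^0,E_i^1$ accepts $x$, say $E_i^{\sigma_i}$, and $\varphi=\sum_i\sigma_iw_i$.*

**Proof.** Put $\operatorname{up}(v)=\lfloor v\rfloor_K+s-1$. The gaps of $K$ have length at least $s$. So, provided that $x-z<s$,

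$$\operatorname{up}(v)\ge x\iff v\ge z. \tag{4.1}$$

It follows that $\min\big(z+s-1,\operatorname{up}(y+t-1)\big)$ accepts exactly the regular integers.

Define $e_0=t-1$, $w_i=\lceil e_{i-1}/2\rceil$ and $e_i=e_{i-1}-w_i$, stopping when $e_m=0$. Then $m=O(\log t)$ and $\sum_iw_i=t-1$.

Let $x$ be regular and put $\varphi_0=\varphi$. Let $\sigma_i=1$ if $\varphi_{i-1}\ge w_i$, and let $\sigma_i=0$ otherwise. Put $\varphi_i=\varphi_{i-1}-\sigma_iw_i$. Since $w_i-1\le e_i$, induction gives $0\le\varphi_i\le e_i$. Hence $\varphi=\sum_i\sigma_iw_i$.

Starting from $X_0=z$ and $Y_0=y$, make the assignments

$$\begin{aligned}
U_i&=\lfloor X_{i-1}-w_i\rfloor_{K'}, & V_i&=\lfloor Y_{i-1}+t-2-e_i\rfloor_K,\\
X_i&=\max\big(X_{i-1}-w_i,\ \min(X_{i-1},V_i)\big),\qquad & Y_i&=\max\big(Y_{i-1}-w_i,\ \min(Y_{i-1},U_i)\big).
\end{aligned}$$

We prove by induction that

$$X_i=y+\varphi_i,\qquad Y_i=z-(t-1)+e_i-\varphi_i. \tag{4.2}$$

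This holds for $i=0$. Step $i$ lowers each of $X$ and $Y$ by an amount between $0$ and $w_i$. Since the weights sum to $t-1$,

$$z-t<X_{i-1}-w_i<X_{i-1}\le z,\qquad y-t<Y_{i-1}-w_i<Y_{i-1}\le y. \tag{4.3}$$

By (4.2) for $i-1$,

$$U_i=\lfloor y+\varphi_{i-1}-w_i\rfloor_{K'},\qquad V_i=\lfloor z+w_i-1-\varphi_{i-1}\rfloor_K .$$

Now $y\in K'$ and $z\in K$, and all gaps of both sets have length at least $t$. There are two cases.

- If $\sigma_i=1$, then $U_i\ge y$ and $V_i\le z-t$. By (4.3), $X_i=X_{i-1}-w_i$ and $Y_i=Y_{i-1}$.
- If $\sigma_i=0$, then $U_i\le y-t$ and $V_i\ge z$. By (4.3), $X_i=X_{i-1}$ and $Y_i=Y_{i-1}-w_i$.

In both cases (4.2) follows.

The two cases also show that $V_i\ge z$ if and only if $\sigma_i=0$. Since $y\le z\le y+t-1$, they show that $U_i+t-1\ge z$ if and only if $\sigma_i=1$. By (4.1), we may take $E_i^0=\operatorname{up}(V_i)$ and $E_i^1=\operatorname{up}(U_i+t-1)$. $\square$

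**Proposition 4.4.** *Let $k=|\Omega|$. Suppose that $b\ge1$ satisfies $2^bs_r\le T_r$ and $8k2^bs_r\le s_{r+1}$. A reader with $b$ bits and type $(8k2^bs_r,\,s_r)$ can be constructed in time $\|\Omega\|^{O(1)}$.*

**Proof.** Write $s=s_r$ and $t_\alpha=t_r(\alpha)$. Since $T_0=1$, we have $r\ge1$ and $s\ge2$. Ignore all $\alpha$ with $t_\alpha=1$, and put $K_\alpha=K(\alpha,t_\alpha)$ for the others. Let $K$ be one of these sets for which $t_\alpha=s$.

Apply Lemma 4.3 to each pair $K,K_\alpha$. If $x$ is regular for all these pairs, we obtain the digits of its vector of offsets

$$\varphi(x)\in\Gamma=\prod_\alpha\mathbb Z/t_\alpha\mathbb Z .$$

The element $g=(s\bmod t_\alpha)_\alpha$ of $\Gamma$ has order $Q=T_r/s\ge2^b$. For $\varphi\in\Gamma$, let $\mu(\varphi)$ be the unique $j\in\{0,\dots,Q-1\}$ for which $\varphi-jg$ is lexicographically least, using least nonnegative residues. Then

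$$\mu(\varphi+g)\equiv\mu(\varphi)+1\pmod Q. \tag{4.4}$$

The function $\mu$ is computable in polynomial time. Indeed, suppose that the integers $j$ minimising the first few components form a class $j_0+Q_0\mathbb Z$. The least value of the next component is then $(\varphi_\alpha-j_0s)\bmod\gcd(Q_0s,t_\alpha)$. It is attained on a subclass, which is found by solving one linear congruence.

We can therefore construct a circuit of polynomial size which computes the $b$ lowest binary digits of $\mu(\varphi)$, and their negations, from the digits supplied by Lemma 4.3. Move all negations to the inputs by De Morgan's laws. Replace the input literals by the expressions $E_i^0,E_i^1$, and replace AND and OR by $\min$ and $\max$. Finally, take the minimum of each output with all the expressions testing regularity.

The resulting expression $\Pi_i^\sigma$ accepts $x$ if and only if $x$ is regular for all pairs and the $i$th digit of $\mu(\varphi(x))$ is $\sigma$. This proves (i).

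For (ii), take $W=8k2^bs$ consecutive integers. Since $W\le s_{r+1}$, Lemma 2.2 shows that they include at most one left end of a long gap of each $K_\alpha$. Delete these at most $k$ points. There remains an interval $I$ with

$$|I|\ge\frac{W}{k+1}-1\ge 2^{b+2}s-1\ge(2^{b+1}+3)s .$$

Each $K_\alpha$ meets the first $2s$ integers of $I$. From that point to the end of $I$, it is an arithmetic progression with difference $t_\alpha$.

Let $z$ be the first element of $K$ after the first $2s$ integers of $I$. The blocks
$$[z+js,\ z+js+s-1],\qquad 0\le j<2^{b+1},$$
lie in $I$. On the $j$th block, every $x$ is regular for all pairs and $\varphi(x)=\varphi(z)+jg$.

By (4.4), the values of $\mu$ on these blocks are $2^{b+1}$ successive residues modulo $Q$. Either the first $2^b$ of these values are consecutive integers, or the sequence wraps round among them and then runs through $0,\dots,2^b-1$. In both cases every residue modulo $2^b$ occurs. This proves (ii). $\square$

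### 4.3. Combining the scales

We now show that the two kinds of reader account for $\Phi_L$, up to a fixed power.

**Proposition 4.5.** *If $\Phi_L(\Omega)>L^4$, then a reader with at least $\frac1{15}\log(\Phi_L(\Omega)/L^4)$ bits can be constructed in time $L^{O(1)}$.*

**Proof.** Put $\rho_r=s_{r+1}/s_r$ and $\Psi=\prod_{r=0}^R\min(\rho_r,L)$.

*Reading positions.* Let $u_0=1$. For as long as possible, let $u_i$ be the least scale which is at least $6u_{i-1}$. Put

$$b_i=\left\lfloor\log\min\left(L,\frac{u_i}{3u_{i-1}}\right)\right\rfloor\ge1 .$$

We have $\lfloor u_i/2^{b_i}\rfloor\ge3u_{i-1}$. So the readers of Proposition 4.2 for the scales $u_i$, $i\ge1$, combine into one reader with $B_1=\sum_ib_i$ bits.

Consider the factors of $\Psi$ with $u_{i-1}\le s_r<u_i$. All but the last have product less than 6. The last is at most $\min(u_i/u_{i-1},L)<6\cdot2^{b_i}$. Their product is thus less than $36\cdot2^{b_i}\le2^{7b_i}$. The factors with $s_r$ at least the last $u_i$ have product less than $6L$. Hence

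$$\Psi\le6L\cdot2^{7B_1}. \tag{4.5}$$

*Reading offsets.* Put

$$b'_r=\max\left(0,\left\lfloor\log\min\left(\frac{T_r}{s_r},\frac{\rho_r}{8k}\right)\right\rfloor\right).$$

Whenever $b'_r\ge1$, Proposition 4.4 gives a reader with $b_r'$ bits and type $(W,s_r)$, where $W\le s_{r+1}$. These readers combine into one with $B_2=\sum_rb'_r$ bits.

Since $k\le L$, the $r$th factor of $\Phi_L$ satisfies

$$\min\left(\rho_r,\frac{LT_r}{s_r}\right)\le8L\min\left(\frac{\rho_r}{8k},\frac{T_r}{s_r}\right)\le16L\cdot2^{b'_r}.$$

This factor is also at most $\rho_r$. As $L\ge16$, it is therefore at most $2^{b'_r}\min(\rho_r,L)^2$. Together with (4.5), this gives

$$\Phi_L\le2^{B_2}\Psi^2\le36L^2\,2^{B_2+14B_1}\le L^4\,2^{15\max(B_1,B_2)}.$$

We take whichever of the two readers has more bits. There are $O(\|\Omega\|)$ scales, so the construction takes time $L^{O(1)}$. $\square$

**Theorem 4.6.** *Suppose that we are given $\Omega$, an integer $L\ge\|\Omega\|$, and a Boolean circuit with $v$ inputs, where*
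$$1\le v\le\tfrac1{15}\log\big(\Phi_L(\Omega)/L^4\big).$$
*In time polynomial in $L$ and the size of the circuit, one can construct an instance of TSS$(\Omega)$ which is feasible if and only if the circuit is satisfiable. The instance has $c=d=\varepsilon$, its finite entries are integers, and its calendars are $\mathbb Z$ or sets $K(\alpha,t)$.*

**Proof.** Move all negations to the inputs. Replace the literals by the expressions $\Pi_i^0,\Pi_i^1$ of Proposition 4.5, and replace AND and OR by $\min$ and $\max$. Call the resulting expression $\Pi$.

If $\sigma$ satisfies the circuit, then by (ii) some integer is accepted by every $\Pi_i^{\sigma_i}$. That integer is accepted by $\Pi$.

Conversely, suppose that $\Pi$ accepts $x$. By (i), the literals whose expressions accept $x$ are consistent. Any assignment making them true satisfies the circuit, because the circuit is monotone in its literals.

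Now apply Lemma 4.1. $\square$

If one constraint is given by an oracle, the lower bound needs no complexity assumption.

**Proposition 4.7.** *Add to TSS$(\Omega)$ one constraint $x_1\le E(x)$. Here $E$ is an unknown combination of variables by $\min$ and $\max$, and the constraint can be tested at any integer vector.*

(a) *If the rest of the instance has length $L$, then $\Phi_L(\Omega)^{O(1)}$ tests suffice to decide feasibility.*

(b) *If $\Phi_L(\Omega)>L^4$, then every deterministic algorithm needs at least $(\Phi_L(\Omega)/L^4)^{1/15}$ tests on some instance whose known part has length $L^{O(1)}$.*

**Proof.** The new constraint depends only on the order of the components. Include it in the definition of "1 is satisfied at $x$". Then (M), invariance under a common shift, and Lemma 3.1 all remain valid. So Section 3 proves (a).

For (b), take the $b$-bit reader of Proposition 4.5 with input $x_1$. Encode its assignments as in Lemma 4.1, omitting the final requirement. Let $v_i^\sigma$ be the variable corresponding to $\Pi_i^\sigma$. Put

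$$E_*=\max_i\min(v_i^0,v_i^1),\qquad E_\sigma=\max\big(E_*,\ \min_iv_i^{\sigma_i}\big)\quad(\sigma\in\{0,1\}^b).$$

The instance is infeasible for $E_*$ and feasible for every $E_\sigma$. A single test distinguishes $E_*$ from at most one $E_\sigma$. So $2^b$ tests are needed when $E=E_*$. $\square$

## 5. The polynomially solvable classes

### 5.1. The classification

Define the *depth* of $\Omega$ by

$$h(\Omega)=\frac{\log\Phi_{\|\Omega\|}(\Omega)}{\log\|\Omega\|}.$$

We use the following hypothesis. It is the Exponential Time Hypothesis of [9], strengthened to circuits and to all large input sizes.

> (E) There is $\lambda>0$ such that, for all sufficiently large $v$, no Boolean circuit of size $2^{\lambda v}$ decides the satisfiability of 3-CNF formulas in $v$ variables.

**Theorem 5.1.** *Let $\mathcal C$ be any class of finite sets of rational frequencies.*

(a) *If the depth is bounded on $\mathcal C$, then IMLP$(\Omega)$ for $\Omega\in\mathcal C$ can be solved in polynomial time.*

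(b) *If the depth is unbounded on $\mathcal C$ and (E) holds, then no polynomial algorithm solves TSS$(\Omega)$ for all $\Omega\in\mathcal C$.*

**Proof.** By (2.1), $\Phi_L(\Omega)\le L^{h(\Omega)}$ for all $L\ge\|\Omega\|$. So (a) follows from Theorem 3.5.

For (b), suppose that a polynomial algorithm exists. Choose $\Omega\in\mathcal C$ of large depth $h$. Put
$$L=\|\Omega\|,\qquad v=\left\lfloor\frac{h-4}{15}\log L\right\rfloor .$$
By (2.1) we have $v\le L$. For large $h$ we also have $v\ge\frac{h-4}{30}\log L$, so $v$ tends to infinity with $h$.

A 3-CNF formula in $v$ variables has $O(v^3)$ distinct clauses. Theorem 4.6, followed by the supposed algorithm, therefore decides its satisfiability in time $L^{O(1)}$. Fixing $\Omega$ in this computation gives a circuit of size at most
$$L^a\le2^{30av/(h-4)},$$
where $a$ does not depend on $\Omega$. For large $h$ this contradicts (E). $\square$

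### 5.2. Some special cases

The following two corollaries do not use (E). In both, the periods are part of the input.

**Corollary 5.2.** *An instance of IMLP$(\Omega)$ of length $L$ can be solved within the following times.*

(a) *$L^{O(k)}$, if there are $k$ integer periods and each divides the next.*

(b) *$\big(LP_1/\gcd(P_1,P_2)\big)^{O(1)}$, if there are two integer periods $P_1<P_2$.*

(c) *$L^{O(m)}$, if there is one frequency and it has $m$ partial quotients.*

**Proof.** In (a) and (c) we have $T_r=s_r$ for all $r$. Hence $\Phi_L\le L^{k+1}$ and $\Phi_L\le L^{m+1}$, respectively. In (b) the first two factors of (1.2) are at most $L$, and the third is $LP_1/\gcd(P_1,P_2)$. Now apply Theorem 3.5. $\square$

**Corollary 5.3.** *Deciding whether $A\otimes x=B\otimes x$ has a solution, where the entries of $A,B$ are integers or $\varepsilon$, is NP-complete under each of the following restrictions.*

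(a) *Each variable must be an integer multiple of a prescribed power of two.*

(b) *Each variable must lie in a prescribed one of $\mathbb Z$, $P\mathbb Z$ and $(P+1)\mathbb Z$.*

(c) *Each variable must lie in a prescribed one of $p\mathbb Z$ and $q\mathbb Z$, where $p<q$ are consecutive Fibonacci numbers.*

**Proof.** Membership of NP follows from Lemma 3.1. For hardness, consider the following three sets of frequencies:

- $\{1/2,1/4,\dots,1/2^m\}$;
- $\{1/P,\,1/(P+1)\}$ with $P=2^m$;
- $\{p/q\}$, where $q$ is the least Fibonacci number with $q\ge2^m$ and $p$ is its predecessor.

For the first set, $\Phi_L=L2^m$. For the second, the last factor of $\Phi_L$ is $LP$. For the third, consecutive scales have ratio at most 2, so $\Phi_L=Lq$.

In each case $\Phi_L\ge2^m$, while $L=\|\Omega\|$ is polynomial in $m$. Theorem 4.6 thus applies to any circuit with $v$ inputs, for a suitable $m=O(v)$. Since $K(1/P,P)=P\mathbb Z$, this proves (a) and (b).

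In the third case, each calendar other than $\mathbb Z$ has the form $\{x:px\bmod q<g\}$ for an integer $g$. Multiply all variables and finite entries by $p$, so that the new variables $x'=px$ range over $p\mathbb Z$. The calendar condition then says that $y\le x'\le y+g-1$ for some $y\in q\mathbb Z$. Introducing one such variable $y$ for each calendar condition proves (c). $\square$
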